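# Proper cones determined by their Lyapunov-like matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lyapunov-like matrices on a proper cone $K$ in $\mathbb{R}^n$ are the bilinear relations satisfied by its complementarity set. We ask when these relations identify the cone. Call $K$ *determined* if every proper cone with the same Lyapunov-like matrices arises from $K$ by changing the signs of direct summands. We characterize the determined cones, and show that every other proper cone shares its Lyapunov-like matrices with uncountably many cones. We then prove that a self-dual cone is determined if and only if it is symmetric. Without self-duality, a determined cone need not be homogeneous, or even perfect: for every $n\ge 21$, we construct an irreducible determined cone in $\mathbb{R}^n$ whose Lyapunov rank is at most $6\sqrt{2n}$.

**Keywords** Lyapunov rank · Perfect cone · Symmetric cone · Invariant cone

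## 1 Introduction

Consider a proper cone $K$ in $\mathbb{R}^n$ with dual $K^*$. The optimality conditions of a conic program over $K$ involve the complementarity set
$$C(K):=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\}.$$
A matrix $A$ is *Lyapunov-like* on $K$ when $\langle Ax,s\rangle$ vanishes on $C(K)$. These matrices form a space $\mathrm{LL}(K)$, whose dimension $\beta(K)$ is the bilinearity or *Lyapunov rank* of Rudolf et al. [15] and Gowda and Tao [6]. Orlitzky and Gowda [13] proved that $\beta(K)\le(n-1)^2$ for $n\geq3$, and Orlitzky [11] later found the sharp bound $(n^2-n)/2+1$.

It is also shown in [13] that $\beta(K)\ge n$ exactly when $K$ is *perfect*, meaning that $n$ linearly independent bilinear relations cut $C(K)$ out of $K\times K^*$. That description still uses the cone itself. We ask whether the relations alone suffice: *can $K$, and hence $C(K)$, be recovered from $\mathrm{LL}(K)$?*

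Section 3 gives a necessary and sufficient condition, which all homogeneous cones satisfy. Section 4 shows that the only self-dual cones satisfying it are the symmetric ones. Thus, in the Koecher–Vinberg characterization of the cones of squares of Euclidean Jordan algebras [5], homogeneity can be replaced by recoverability. Section 5 shows that recoverability is much weaker than homogeneity in general. A homogeneous cone has $\beta(K)\ge n$, while a recoverable cone can have $\beta(K)=O(\sqrt n)$.

The closest earlier work concerns invariant cones. Vinberg [17] showed that when an irreducible representation of a connected semisimple group has an invariant proper cone, it has a smallest and a largest one up to sign. For adjoint representations, all invariant cones were described by Olshanskii [10] and Paneitz [14]. Benoist [3] treated general irreducible groups, and we borrow from that theory the use of rank-one limits of automorphisms. Valiakhmetov et al. [16] list the cones in $\mathbb{R}^4$ whose automorphism groups have orbits of codimension at most one. Orlitzky and Barbarino [12] ask when the number $\beta(K)$ identifies a cone among the symmetric cones of its dimension. To our knowledge, the recovery question for arbitrary proper cones has not been studied.

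## 2 Preliminaries

We write $\operatorname{cone}(S)$ for the convex conic hull of a set $S$, and $u\le v$ when $v-u\in K$. An *extreme vector* is a nonzero vector on an extreme ray. A proper cone is *homogeneous* if its automorphisms act transitively on its interior, and *symmetric* if it is also self-dual. For a Euclidean space $E$, let $\mathcal S(E)$ and $\mathcal S_+(E)$ be the span and the convex conic hull of $\{uu^T:u\in E\}$.

A matrix $A$ belongs to $\mathrm{LL}(K)$ if and only if $e^{tA}K\subseteq K$ for all real $t$ [6]. So $\mathrm{LL}(K)$ is the Lie algebra of $G$, the identity component of the automorphism group of $K$. A proper cone $J$ satisfies $\mathrm{LL}(J)\supseteq\mathrm{LL}(K)$ exactly when it is $G$-invariant. We denote by $\overline G$ the closure of $G$ in $\mathbb{R}^{n\times n}$. The group $G$ contains the positive scalars, and [6,15]
$$\mathrm{LL}(K^*)=\mathrm{LL}(K)^T,\qquad \mathrm{LL}(K_1\oplus K_2)=\mathrm{LL}(K_1)\oplus\mathrm{LL}(K_2).\tag{1}$$

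If $K=K_+\oplus K_-$, where either summand may be zero, we call $K_+\oplus(-K_-)$ a *sign change* of $K$. By (1), it has the same Lyapunov-like matrices as $K$. A sign change is fixed by the signs it assigns to a basis of extreme vectors, so there are only finitely many.

## 3 Determined cones

We call a proper cone $K$ *determined* if its sign changes are the only proper cones $J$ with $\mathrm{LL}(J)=\mathrm{LL}(K)$. Since the aim is to recover $C(K)$, cones are counted as subsets of $\mathbb{R}^n$ and not up to isomorphism.

**Theorem 1** *The following conditions on a proper cone $K$ are equivalent.*

(i) *$K$ is determined.*

(ii) *At most countably many proper cones $J$ satisfy $\mathrm{LL}(J)=\mathrm{LL}(K)$.*

(iii) *$\operatorname{cone}(Gy)$ is dense in $K$ for every $y\in\operatorname{int}K$, and $\operatorname{cone}(G^Ty)$ is dense in $K^*$ for every $y\in\operatorname{int}K^*$.*

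(iv) *Every extreme vector of $K$ spans the range of a matrix in $\overline G$, and every extreme vector of $K^*$ spans the range of a matrix in $\overline G^{\,T}$.*

(v) *Every proper cone $J$ with $\mathrm{LL}(J)\supseteq\mathrm{LL}(K)$ is a sign change of $K$.*

*Proof* The implications (v) ⟹ (i) ⟹ (ii) are immediate. By (1), in the next two implications it suffices to prove the assertion about $K$.

(ii) ⟹ (iii): Suppose that the closure $J$ of $\operatorname{cone}(Gy)$ is smaller than $K$. Then it misses some extreme vector $x$ of $K$. For $0<t<1$, put
$$J_t:=\{w: tz\le w\le z\text{ for some }z\in J\}.$$
This is a $G$-invariant convex subcone of $K$ that grows as $t$ decreases. It is closed because $0\le tz\le w$ bounds $z$ in terms of $w$. It has interior points because it contains the order interval $[ty,y]$. It does not contain $x$, since $tz\le x\le z$ would make $z$ a positive multiple of $x$.

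On $\operatorname{int}K$, the function $\tau(w):=\sup\{t:w\in J_t\}$ is positive. If $aw\le w'\le bw$ with $0<a\le b$, then $\tau(w')\ge(a/b)\tau(w)$, so $\tau$ is continuous. Moreover, $\tau(y)=1$ and $\tau(x+\delta y)\to0$ as $\delta\downarrow0$. Hence $\tau$ takes every value in $(0,1)$, and the proper cones $J_t$ are pairwise distinct.

We claim that $\mathrm{LL}(J_t)=\mathrm{LL}(K)$ for all small $t$, which contradicts (ii). Otherwise there are $t_k\downarrow0$ and matrices $A_k\in\mathrm{LL}(J_{t_k})$ of norm one, orthogonal to $\mathrm{LL}(K)$ and converging to some $A$. Each $w\in\operatorname{int}K$ eventually lies in $J_{t_k}$, so $e^{rA}w=\lim e^{rA_k}w\in K$ for every real $r$. Thus $A\in\mathrm{LL}(K)$, which is impossible.

(iii) ⟹ (iv): Let $x$ be extreme and $y\in\operatorname{int}K$. Milman's converse to the Krein–Milman theorem, applied to a compact base of $K$, gives $g_k\in G$ with $g_ky\to x$. As $g_k[0,y]=[0,g_ky]$, the sequence $g_k$ is bounded. Any limit point sends $y$ to $x$ and maps $[0,y]$ into $[0,x]\subseteq\mathbb{R}x$. Its range is therefore $\mathbb{R}x$.

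(iv) ⟹ (v): The matrices of $\overline G$ map $J$ into itself. So for each extreme vector $x$ of $K$, there is a unique sign $\sigma(x)$ with $\sigma(x)x\in J$. Likewise, for each extreme vector $s$ of $K^*$, there is a unique sign $\sigma^*(s)$ with $\sigma^*(s)s\in J^*$. When $\sigma(x)\ne\sigma^*(s)$, we must have $\langle x,s\rangle=0$.

Let $K_\pm$ be generated by the extreme vectors with $\sigma=\pm1$. A vector in both $\operatorname{span}K_+$ and $\operatorname{span}K_-$ is orthogonal to every extreme vector of $K^*$, and so is zero. Hence $K=K_+\oplus K_-$ and $K_+\oplus(-K_-)\subseteq J$.

Conversely, let $v=v_++v_-\in J$, with $v_\pm\in\operatorname{span}K_\pm$. For every extreme vector $s$ of $K^*$,
$$\langle v_+-v_-,s\rangle=\sigma^*(s)\langle v,s\rangle\ge0.$$
Thus $v_+-v_-\in K$, that is, $v\in K_+\oplus(-K_-)$. □

**Corollary 1** *Every homogeneous cone is determined. If $K$ is determined, then it is semialgebraic, and every matrix commuting with $\mathrm{LL}(K)$ belongs to $\mathrm{LL}(K)$.*

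*Proof* For a homogeneous cone, $Gy=\operatorname{int}K$. The dual is also homogeneous, so (iii) holds.

Let $K$ be determined. The normalizer of $\mathrm{LL}(K)$ in $GL_n(\mathbb{R})$ is an algebraic group that permutes the finitely many sign changes of $K$. It contains the automorphism group of $K$ as a closed subgroup of finite index, so its identity component is $G$. This proves the assertion about commuting matrices. It also shows that $G$ is semialgebraic, and then so is $K$, by (iii) and the Tarski–Seidenberg theorem. □

*Remark 1* A perfect cone need not be determined. Let $\mathcal L^n_+$ be the second-order cone around the first coordinate axis, with $n\ge4$, and let $K=\{x\in\mathcal L^n_+:x_n\ge0\}$. Scalings and Lorentz transformations of the first $n-1$ coordinates give $\beta(K)\ge1+\binom{n-1}2\ge n$. Put $D=\operatorname{diag}(1,-1,\dots,-1)$. If $A\in\mathrm{LL}(K)$, then $\langle Ax,Dx\rangle$ vanishes on half of the boundary of $\mathcal L^n_+$, and by analyticity on all of it. So $\mathrm{LL}(K)\subseteq\mathrm{LL}(\mathcal L^n_+)$, and (v) fails.

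## 4 A characterization of symmetric cones

For self-dual cones, the first assertion of Corollary 1 has a converse.

**Theorem 2** *The following conditions on a proper cone $K$ are equivalent.*

(i) *$K$ is symmetric.*

(ii) *$K$ is determined and $\mathrm{LL}(K)$ is closed under transposition.*

(iii) *$K$ is determined and self-dual.*

The proof uses the Cartan, Iwasawa and Bruhat decompositions, and the table of restricted root systems [7, Ch. X, Table VI]. We fix some notation and then give four lemmas.

Let $\mathfrak g\neq0$ be a real semisimple Lie algebra of operators on a Euclidean space $V$, closed under transposition and acting irreducibly. Let $\Gamma$ be the corresponding connected group, and $O$ its subgroup of orthogonal operators. Fix a maximal abelian subspace $\mathfrak a$ of the symmetric elements of $\mathfrak g$. Roots and weights always refer to $\mathfrak a$, so distinct weight spaces are orthogonal. Choose positive roots. Let $W$ be the Weyl group, $\lambda$ the highest weight of $V$, and $N$ and $N^T$ the groups generated by the positive and negative root spaces.

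We call $(\mathfrak g,K)$ a *self-dual pair* if the weight space of $\lambda$ is spanned by a unit vector $x$ and $K=\operatorname{cone}(\Gamma x)$ is self-dual. In that case $\Gamma x=\mathbb{R}_{>0}\,Ox$, and the positive multiples of $N^Tx$ are dense in this set. For $\mu\in W\lambda$, let $x_\mu\in Ox$ be the unique unit vector of weight $\mu$ in $K$.

Two observations will be used repeatedly. First, the centralizer $M$ of $\mathfrak a$ in $O$ fixes $x$, because $K$ is pointed. Hence $V$ is absolutely irreducible and is determined by $\mathfrak g$ and $\lambda$. Given the Cartan involution, its inner product is unique up to scale, so we may compute in any model of $V$.

Second,
$$\text{the only $\Gamma$-invariant proper cones are }K\text{ and }-K.\tag{2}$$
Indeed, $xx^T$ is a limit of positive multiples of elements of $\exp\mathfrak a$, so it maps any invariant proper cone $J$ into itself. After replacing $J$ by $-J$ if necessary, we have $x\in J\cap J^*$. Then $K\subseteq J\subseteq K^*=K$.

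**Lemma 1** *Let $(\mathfrak g,K)$ be a self-dual pair.*

(a) *If $0\ne v\in K$, the weights occurring in $v$ lie in the convex hull of $\{\mu\in W\lambda:\langle v,x_\mu\rangle>0\}$. In particular, this set is nonempty.*

(b) *Let $\Theta$ be a connected set of simple roots, not all orthogonal to $\lambda$. Let $\mathfrak g_\Theta$ be generated by the root spaces of the roots in $\operatorname{span}\Theta$, and let $V_\Theta$ be the $\mathfrak g_\Theta$-module generated by $x$. Then $(\mathfrak g_\Theta,K\cap V_\Theta)$ is a self-dual pair.*

*Proof* (a) Let $H\in\mathfrak a$ be regular and take distinct values on distinct weights. By the Bruhat decomposition, each element of $\Gamma x$ is a positive multiple of some $x_\mu$ plus terms of greater $H$-weight. In a sum of such elements the lowest terms cannot cancel. So the lowest component of $v$ is a positive multiple of some $x_\mu$. Every vertex of the convex hull of the weights of $v$ is lowest for some such $H$.

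(b) Choose $H\in\mathfrak a$ on which the roots in $\Theta$ vanish and the other simple roots are positive. Then $P=\lim_{t\to\infty}e^{t(H-\lambda(H)I)}$ is an orthogonal projection with $PK\subseteq K$. It follows that $PK=K\cap PV$ is self-dual in $PV$. Let $\Gamma_\Theta$ and $N_\Theta$ be the groups attached to $\mathfrak g_\Theta$. We have $PN^Tx=N_\Theta^Tx$, so density gives $PK=\operatorname{cone}(\Gamma_\Theta x)$. Hence $PV=V_\Theta$, which is irreducible because it is generated by a highest weight vector. □

Below, *fundamental weights* are those of the reduced root system formed by the roots $\alpha$ for which $2\alpha$ is not a root.

**Lemma 2** *In a self-dual pair, $\mathfrak g$ is simple and $\lambda$ is twice a fundamental weight.*

*Proof* Suppose $\mathfrak g=\mathfrak g_1\oplus\mathfrak g_2$, with both ideals nonzero. Then $V=V_1\otimes V_2$, and $K$ is the minimal tensor product of proper cones $K_i\subset V_i$. Neither $K_i$ is simplicial, since it is preserved by a nontrivial connected semisimple group. The minimal and maximal tensor products of two nonsimplicial proper cones are different [2]. Both are $\Gamma$-invariant, contradicting (2).

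By the Cartan–Helgason theorem [8, Ch. V, Thm. 4.1], the highest weights of the irreducible complex representations with an $M$-fixed highest weight vector are exactly the nonnegative even combinations of fundamental weights. (We pass to a cover of $\Gamma$ when needed.) If the lemma fails, then $\lambda=\lambda_1+\lambda_2$ for two nonzero weights of this kind. Let $x_1,x_2$ be unit highest weight vectors of the corresponding representations.

Each function $g\mapsto\langle gx_i,x_i\rangle$ is positive on the dense set $N^TM\exp(\mathfrak a)N$, and hence nonnegative everywhere. Since $W\lambda_2$ sums to zero, we can choose $w\in W$ with
$$\langle\lambda_1,w\lambda_2\rangle\le0<\langle\lambda_1,\lambda_2\rangle.$$
Represent $w$ by an element of $O$. The analytic function
$$f(g)=\langle gx_1,x_1\rangle\langle gx_2,wx_2\rangle$$
is nonnegative and not identically zero.

The vector $x_1\otimes x_2$ generates a copy of the complexification of $V$. Projecting $x_1\otimes wx_2$ onto this copy and taking the real part, we obtain $v\in V$ of weight $\lambda_1+w\lambda_2$ with $f(g)=\langle gx,v\rangle$. Thus $0\ne v\in K^*=K$. But the weight of $v$ is shorter than $\lambda$, contradicting Lemma 1(a). □

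We use the usual coordinates $\varepsilon_1,\dots,\varepsilon_r$ for the classical root systems.

**Lemma 3** *There is no self-dual pair with $\lambda=2\varepsilon_1$ in any of the following cases:*

(a) *the root system is $B_r$ with $r\ge2$, or $BC_r$ with $r\ge1$;*

(b) *the root system is $C_r$ with $r\ge2$, and the short roots have greater multiplicity than the long ones;*

(c) *$\mathfrak g=\mathfrak{sl}(4,\mathbb H)$, with its root system written as $D_3$.*

*Proof* Suppose that such a pair exists. Grade $\mathfrak g$ and $V$ by the coefficient of $\varepsilon_1$, writing degrees as superscripts. The vector $x$ has degree two, and the root spaces of degree zero annihilate it. So the vectors $\exp(X+Z)x$, with $X\in\mathfrak g^{-1}$ and $Z\in\mathfrak g^{-2}$, generate a dense subcone of $K$. By self-duality, for $v\in V^0$,
$$v\in K\iff\langle(\tfrac12X^2+Z)x,v\rangle\ge0\quad\text{for all }X\in\mathfrak g^{-1},\ Z\in\mathfrak g^{-2}.\tag{3}$$

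(a) A suitable multiple $y$ of the average of $Ox$ satisfies $\langle s,y\rangle=\|s\|$ for all $s\in\Gamma x$. Take $s=\exp(tX+t^2Z)x$, for which $\|s\|^2=1+t^2\|Xx\|^2+O(t^4)$. Comparing coefficients of $t^2$ gives
$$\langle(\tfrac12X^2+Z)x,y^0\rangle=\tfrac12\|Xx\|^2,\tag{4}$$
where $y^0$ is the component of $y$ in $V^0$.

Write $X=\sum X_\gamma$, where $\gamma$ runs over the roots $-\varepsilon_1$ and $-\varepsilon_1\pm\varepsilon_j$ with $j\ge2$. For $\mu=\pm2\varepsilon_j$, the component of weight $\mu$ in $(\frac12X^2+Z)x$ is $\frac12X_\gamma^2x$, with $\gamma=-\varepsilon_1\pm\varepsilon_j$. Since $\langle x_\mu,y\rangle=1$, equation (4) applied to $X_\gamma$ shows that this component is $\frac12\|X_\gamma x\|^2x_\mu$. Therefore
$$v:=y^0-\sum_{j\ge2}(x_{2\varepsilon_j}+x_{-2\varepsilon_j})$$
satisfies
$$\langle(\tfrac12X^2+Z)x,v\rangle=\tfrac12\|X_{-\varepsilon_1}x\|^2.$$
The right side is nonnegative, and it is not identically zero because $\langle\lambda,\varepsilon_1\rangle>0$. By (3), $0\ne v\in K$. Yet $v$ is orthogonal to every $x_\mu$, contradicting Lemma 1(a).

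(b) Here $\lambda$ is the highest root. If it has multiplicity one, then $V$ is the adjoint representation. The only real simple Lie algebras containing an invariant proper cone that is unique up to sign are the algebras $\mathfrak{sp}(2r,\mathbb{R})$ [10,14,17]. In these, all roots have multiplicity one, so (2) contradicts the hypothesis.

By the table, the remaining possibility is $\mathfrak g=\mathfrak{sp}(r,r)$. Then $V$ consists of the quaternionic Hermitian matrices of order $2r$ orthogonal to $B=\operatorname{diag}(I_r,-I_r)$. We may take $x=uu^*$ with $u^*Bu=0$, so the elements of $K$ are positive semidefinite. The matrix
$$Y=\operatorname{diag}(1,0,\dots,0)-B/(2r)$$
lies in $V$ and satisfies $\langle X,Y\rangle=X_{11}\ge0$ for $X\in K$. So $Y\in K^*$. But $Y_{22}<0$, and thus $Y\notin K$.

(c) All roots have multiplicity four, so $\dim\mathfrak g^{-1}=16$ and $\mathfrak g^{-2}=0$. By (3), the cone $F:=K\cap V^0$ is defined by a linear matrix inequality of order 16.

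By Lemma 1(a), $F=K\cap\{x_\lambda,x_{-\lambda}\}^\perp$. It is therefore a face of $K$, generated by $\Gamma x\cap V^0$. Let $\Gamma_0$ be the group generated by the root spaces of $\pm\varepsilon_2\pm\varepsilon_3$. Its Lie algebra is $\mathfrak{so}(5,1)\oplus\mathfrak{so}(5,1)$.

Write an element of $\Gamma x\cap V^0$ as a positive multiple of $gx_\mu$, with $g\in N$. Then $\mu$ has degree zero. Taking components of degree zero shows that $g$ can be replaced by an element of $N\cap\Gamma_0$. The four vectors $x_\mu$ of degree zero are conjugate under $\Gamma_0$, so $F=\operatorname{cone}(\Gamma_0x_{2\varepsilon_2})$.

Since $2\varepsilon_2=(\varepsilon_2-\varepsilon_3)+(\varepsilon_2+\varepsilon_3)$, the vector $x_{2\varepsilon_2}$ generates the tensor product of the two standard representations. Hence
$$F\cong\operatorname{cone}\{ab^T:a,b\in\mathcal L^6_+\}.$$
The diagonal matrices in this cone are the matrices $\operatorname{diag}(c_0,\dots,c_5)$ with $c_0\ge|c_1|+\dots+|c_5|$. Necessity is the Cauchy–Schwarz inequality. Sufficiency follows from the identity, for standard basis vectors,
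$$2(e_0e_0^T\pm e_ie_i^T)=(e_0+e_i)(e_0\pm e_i)^T+(e_0-e_i)(e_0\mp e_i)^T.$$

This section of $F$ has 32 facets. Restrict the linear matrix inequality to it and remove the common kernel of its matrices. The determinant is then a nonzero polynomial of degree at most 16 that vanishes on 32 distinct hyperplanes, which is impossible. □

**Lemma 4** *In every self-dual pair, $K$ is symmetric.*

*Proof* By Lemma 2, $\mathfrak g$ is simple and $\lambda=2\varpi$ with $\varpi$ fundamental. By (2), it suffices to find one $\Gamma$-invariant homogeneous cone.

Suppose first that $\mathfrak g$ is a complex algebra regarded as real. Let $E$ be its irreducible complex representation of highest weight $\varpi$. Then $V$ is the space of Hermitian operators on $E$, and the positive semidefinite cone is invariant.

Suppose next that $\mathfrak g$ is split. Let $E$ be its irreducible real representation of highest weight $\varpi$, with a unit highest weight vector $e$. Identify $V$ with the submodule of $\mathcal S(E)$ generated by $x=ee^T$, and let $P$ be the orthogonal projection onto $V$. It commutes with $\mathfrak g$. Since $K\subseteq\mathcal S_+(E)$,
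$$P\mathcal S_+(E)\subseteq K^*=K\subseteq\mathcal S_+(E).\tag{5}$$
For nonzero $u,v\in E$ we have $P(uv^T+vu^T)\ne0$, because the analytic function $g\mapsto\langle ge,u\rangle\langle ge,v\rangle$ is not identically zero.

If $u$ is a weight vector, then $P(uu^T)$ is a nonzero weight vector in $K$. By Lemma 1(a), the weight of $u$ lies in $W\varpi$. Hence all weights of $E$ have multiplicity one, and $uu^T\in V$ for every weight vector $u$.

For weight vectors $u,v$ of different weights, (5) now shows that both matrices
$$uu^T+vv^T\pm P(uv^T+vu^T)$$
are positive semidefinite. So $P(uv^T+vu^T)$ lies in $\mathcal S(\operatorname{span}\{u,v\})$. By its weight, it is a nonzero multiple of $uv^T+vu^T$. Thus $V=\mathcal S(E)$ and $K=\mathcal S_+(E)$.

Finally, suppose that $\mathfrak g$ is neither complex nor split. Let $\alpha$ be the simple root not orthogonal to $\lambda$. The table leaves three possibilities.

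1. The root system is $BC_r$. Let $\Theta$ be the path in the Dynkin diagram from $\alpha$ to the short simple root. Lemma 1(b) gives a pair excluded by Lemma 3(a).

2. The root system is $B_r$ or $C_r$ with $r\ge2$, or $F_4$, and short roots have greater multiplicity than long ones. Let $\Theta$ be the shortest path that starts at $\alpha$ and contains the double bond. Lemma 1(b) gives a pair excluded by Lemma 3(a) if $\alpha$ is long, and by Lemma 3(b) if $\alpha$ is short.

3. The root system is $A_r$, and $\mathfrak g$ is $\mathfrak{so}(q,1)$, $\mathfrak{sl}(r+1,\mathbb H)$ or $\mathfrak e_{6(-26)}$. If $\alpha$ had two neighbors, these three roots would give a pair excluded by Lemma 3(c). So $\alpha$ is an end node. Then $V$ or its dual is, respectively, the spin factor, the algebra of quaternionic Hermitian matrices, or the Albert algebra. Each has an invariant symmetric cone [5]. □

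*Proof of Theorem 2* (i) ⟹ (ii): This follows from Corollary 1 and (1).

(ii) ⟹ (iii): By (1), $K^*$ is a sign change $K_+\oplus(-K_-)$ of $K$. For $v\in K_-$ we get $\langle v,-v\rangle\ge0$. So $K_-=\{0\}$ and $K^*=K$.

(iii) ⟹ (i): By (1), $\mathrm{LL}(K)$ is closed under transposition. So $\mathbb{R}^n$ is an orthogonal sum of irreducible invariant subspaces. The projections $P_i$ onto them commute with $\mathrm{LL}(K)$, and belong to it by Corollary 1. Hence $P_i=\lim_{t\to\infty}e^{t(P_i-I)}$ maps $K$ into itself, and $K=\bigoplus P_iK$. Each summand is self-dual in its span, and is determined by (1) and Theorem 1(ii). We may therefore assume that $\mathrm{LL}(K)$ acts irreducibly and that $n\ge2$.

A central element of the reductive algebra $\mathrm{LL}(K)$ commutes with the rank-one matrices of Theorem 1(iv). It thus has a real eigenvalue, and is scalar by irreducibility. So $\mathrm{LL}(K)=\mathbb{R}I\oplus\mathfrak g$, with $\mathfrak g$ semisimple and closed under transposition.

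By the Cartan decomposition, every element of $\overline G$ has the form $o_1Do_2$. Here $o_1,o_2\in O$, and $D$ acts on the highest weight space as multiplication by its operator norm. Since rank-one elements exist, that weight space is a line $\mathbb{R}x$, and the range of each rank-one element is spanned by a vector in $Ox$. By Theorem 1(iv), $K=\operatorname{cone}(\Gamma x)$ for a suitable sign of $x$. So $(\mathfrak g,K)$ is a self-dual pair, and Lemma 4 applies. □

*Remark 2* Lemma 4 does not require $\mathbb{R}I\oplus\mathfrak g$ to be all of $\mathrm{LL}(K)$. Vinberg's smallest invariant cone is $\operatorname{cone}(\Gamma x)$, and his largest is its dual [17]. The lemma thus shows that, in any irreducible representation of a connected semisimple group, these two cones can coincide only in a symmetric cone.

## 5 Determined cones of small Lyapunov rank

Theorem 2 might suggest that all determined cones are homogeneous, or at least perfect. Far fewer than $n$ relations can in fact suffice.

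**Theorem 3** *For every $n\ge21$, there is an irreducible determined proper cone $K$ in $\mathbb{R}^n$ with $\beta(K)\le6\sqrt{2n}$.*

The examples come from a class in which we can identify all the determined cones. Let $E_0,\dots,E_k$ be nonzero subspaces spanning $\mathbb{R}^p$, none contained in another. Assume that for each $i\ge1$ there is a $j<i$ with
$$\{0\}\ne E_i\cap(E_0+\dots+E_{i-1})\subseteq E_j.\tag{6}$$
Then $K:=\sum\mathcal S_+(E_i)$ is a proper cone in $V:=\sum\mathcal S(E_i)$. This way of gluing semidefinite cones is familiar from chordal sparsity [1] and from Hildebrand's work on rank-one generated cones [9]. Put
$$\mathcal A:=\{A\in\mathbb{R}^{p\times p}:AE_i\subseteq E_i\text{ for all }i\}.$$

**Lemma 5** *For this cone, $\beta(K)=\dim\mathcal A$. Moreover, $K$ is determined if and only if $\bigcap E_i\ne\{0\}$ and no $E_i$ lies in the sum of the others.*

*Proof* We first recall why $K=V\cap\mathcal S_+(\mathbb{R}^p)$. Let $F=E_0+\dots+E_{k-1}$ and $L=F\cap E_k$. Choose coordinates adapted to $F=F'\oplus L$ and $E_k=L\oplus E'$. A positive semidefinite $X\in V$ has zero $(F',E')$ block. Taking the Schur complement of its $E'$ block gives $Y\in\mathcal S_+(E_k)$ with $X-Y\in\mathcal S_+(F)$. Since $\mathcal S(E_k)\cap\mathcal S(F)=\mathcal S(L)$, condition (6) places $X-Y$ in $\sum_{i<k}\mathcal S(E_i)$. Induction on $k$ gives the claim.

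As $V$ contains a positive definite matrix, it follows that $K^*$ is generated by the functionals $\phi_v(X)=v^TXv$. The extreme vectors of $K$ are the matrices $uu^T$ with $0\ne u\in\bigcup E_i$.

For $A\in\mathcal A$, the map $L_A(X)=AX+XA^T$ is Lyapunov-like on $K$, and it determines $A$. Conversely, let $T\in\mathrm{LL}(K)$. If $u$ lies in $E_i$ and in no other $E_j$, then the extreme vector $e^{tT}(uu^T)$ stays in $\mathcal S(E_i)$ for small $t$. Such matrices $uu^T$ span $\mathcal S(E_i)$, so $T$ restricts to a Lyapunov-like map on $\mathcal S_+(E_i)$. Every such map is $L_{A_i}$ for an operator $A_i$ on $E_i$ [4].

Evaluating $T$ at $uu^T$ for $u\in E_i\cap E_j$ gives $A_iu=A_ju$. By (6), the $A_i$ extend successively to a single $A\in\mathcal A$. Thus $\beta(K)=\dim\mathcal A$.

The elements of $G$ have the form $X\mapsto AXA^T$ with $A\in\mathcal A$. So do those of $\overline G$, since convergence at a positive definite $X$ bounds $A$. Such a map has rank one exactly when $A=uv^T\neq0$, and it is then
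$$X\mapsto\phi_v(X)\,uu^T.\tag{7}$$
Note that $uv^T\in\mathcal A$ if and only if, for each $i$, either $u\in E_i$ or $v\perp E_i$.

Suppose that the two conditions of the lemma hold. If $A=uv^T\in\mathcal A$ and $\langle u,v\rangle=1$, then $A=\lim_{t\to\infty}e^{t(A-I)}$, so (7) belongs to $\overline G$. Fixing a nonzero $v$ orthogonal to all $E_j$ with $j\ne i$, we obtain the maps (7) for a dense set of directions $u\in E_i$. Fixing a nonzero $u\in\bigcap E_i$, we obtain them for a dense set of directions $v\in\mathbb{R}^p$. As $\overline G$ is closed and invariant under positive scaling, Theorem 1(iv) holds.

Conversely, suppose that $K$ is determined. Take $u$ in $E_i$ and in no other $E_j$. Theorem 1(iv) supplies a nonzero $v$ with $uv^T\in\mathcal A$. It is orthogonal to all the other $E_j$, so their sum does not contain $E_i$.

Next, take $v$ orthogonal neither to $E_0$ nor to any of the intersections in (6). If $\phi_v=\sum_l\phi_{v_l}$, then $\langle v_l,\cdot\rangle$ is a multiple of $\langle v,\cdot\rangle$ on each $E_i$. By (6), the multiple does not depend on $i$. So $\phi_v$ is extreme and determines $v$ up to sign. Theorem 1(iv) supplies a nonzero $u$ with $uv^T\in\mathcal A$, and this $u$ lies in every $E_i$. □

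*Proof of Theorem 3* Let $m\ge3$, and let $U$ be a space with basis $c,a_1,\dots,a_{m-1}$. Put $a_m=a_1+\dots+a_{m-1}$, and define
$$L_0=U,\qquad L_i=\operatorname{span}\{c,a_i\}\quad(1\le i\le m).$$
Given an integer $d\ge2$, append subspaces $L_{m+1},\dots,L_k$, each equal to $\mathbb{R}c$ or to $L_1$, so that $\sum_{i>m}(1+\dim L_i)=d$. This is possible because $d$ is a sum of twos and threes. Adjoin independent vectors $f_0,\dots,f_k$ to $U$, and let $E_i=L_i\oplus\mathbb{R}f_i$.

Condition (6) holds with $j=0$. Every $E_i$ contains $c$, and $f_i$ lies outside the sum of the other subspaces. So $K$ is determined by Lemma 5. Its extreme rays form a connected set, so it is irreducible. Its dimension is $n_m+d$, where
$$n_m=\binom{m+2}{2}+3m=\frac{m^2+9m+2}{2}.$$

A matrix in $\mathcal A$ preserves $L_i=E_0\cap E_i$ for each $i\ge1$, and hence preserves $U$ and $\mathbb{R}c$. On $U/\mathbb{R}c$ it has the images of $a_1,\dots,a_m$ as eigenvectors, so it is scalar there. Its restriction to $U$ is therefore a scalar plus a map into $\mathbb{R}c$. All such restrictions occur, and they form a space of dimension $m+1$. The image of each $f_i$ can be chosen freely in $E_i$. Thus
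$$\beta(K)=(m+1)+(m+1)+3m+d=5m+2+d.$$

Given $n\ge21=n_3+2$, take the largest $m$ with $n_m+2\le n$, and let $d=n-n_m$. Since $n_{m+1}-n_m=m+5$, we have $d\le m+6$. Finally, $(m+2)^2\le2n$, so
$$\beta(K)\le6m+8\le6\sqrt{2n}.$$
□

*Remark 3* The maximal cliques of a connected chordal graph can be ordered so that their coordinate subspaces satisfy (6). By Lemma 5, the cone of positive semidefinite matrices with that sparsity pattern is determined exactly when some vertex is adjacent to all the others and each maximal clique has a vertex lying in no other maximal clique. For example, the cliques $\{1,2,3,4\}$, $\{1,2,5\}$ and $\{1,3,6\}$ give a determined cone of dimension 16 and Lyapunov rank 15. Together with Remark 1, this shows that neither of the properties "perfect" and "determined" implies the other.

*Remark 4* The order $\sqrt n$ is best possible for the determined cones of Lemma 5. Indeed, if $0\ne c\in\bigcap E_i$, then $\mathcal A$ contains every matrix $cv^T$. So $\beta(K)\ge p$, while $n\le p(p+1)/2$. For arbitrary determined cones we have no lower bound that grows with $n$. We leave open whether $\beta(K)\ge c_0\sqrt n$ holds for all of them, with an absolute constant $c_0>0$.
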